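# Quantitative d-Separation and the Cost of Orienting Edges in Random Causal Networks with Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative causal inference assumes Adjacency-Faithfulness and tests Orientation-Faithfulness. We show that this asymmetry appears in typical distributions when a fixed DAG is given independent random mechanisms and its variables have a growing number $k$ of states. We first prove a quantitative form of d-separation: every d-connected pair has conditional mutual information $k^{-\kappa+o(1)}$, where $\kappa$ is given by a graphical rule. The result covers both the uniform distribution on conditional probability tables and multinomial logistic mechanisms with Gaussian coefficients.

For the logistic mechanisms without interactions, we then determine the exponents of the sample sizes that causal discovery needs. The exponent is $1$ for adjacencies and $5/3$ for orientations. With $k^{5/3-\varepsilon}$ observations, all acyclic orientations of the skeleton generate asymptotically the same data, averaged over the coefficients, although the distribution is almost surely faithful. In this range the PC algorithm, run with valid tests of vanishing level, makes a collider of every true unshielded triple it retains. Conservative PC abstains on each of these triples, and no procedure can do better. When every pair of parents interacts, the orientation exponent is $3/2$.

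## 1 MOTIVATION: FAITHFULNESS QUANTIFIED

Let a directed acyclic graph (DAG) $G$ describe the causal relations among a finite set $V$ of variables. The Causal Markov Condition says that d-separation in $G$ implies conditional independence, and the Causal Faithfulness Condition asserts the converse. Together they identify the *pattern* of $G$, which is determined by its skeleton and its unshielded colliders (Spirtes et al. 2000). Ramsey, Spirtes and Zhang (2006) singled out the two consequences of Faithfulness on which the PC algorithm relies.

**Adjacency-Faithfulness**: No conditioning set makes the endpoints of an edge independent.

**Orientation-Faithfulness**: Let $a-b-c$ be a path with $a,c$ non-adjacent. If $b$ is a collider on it, no set containing $b$ makes $a$ and $c$ independent. If $b$ is a non-collider, no set omitting $b$ does.

Their Conservative PC algorithm (CPC) assumes the first condition, and leaves a triple undecided when it finds evidence against the second. They believed that the second condition often fails while the first holds, but offered no argument for this. They also found by simulation that caution pays even for faithful distributions, and suggested near-violations as the reason. Two questions remain. How strong are the dependences that Faithfulness promises in a typical distribution? And when CPC abstains, could a better procedure have found the answer?

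Later work has weakened the assumptions of conservative inference and added error guarantees (Zhang and Spirtes 2008, Spirtes and Zhang 2014, Jahn et al. 2026). Exact violations of Faithfulness are known to be exceptional, both in measure (Meek 1995a, Spirtes et al. 2000) and topologically (Boeken et al. 2024), but these results do not give the size of a dependence. Uhler et al. (2013) bound from below the volume of nearly unfaithful linear Gaussian models. The lower bounds for conditional independence testing of Canonne et al. (2018), Shah and Peters (2020) and Sutherland (2026) concern distributions built to defeat the test. We answer both questions for randomly drawn mechanisms with many states.

**Definition 1 (Random network).** *Give each $v\in V$ a set of $k_v$ states and a nonempty collection $\mathcal F_v$ of subsets of $\mathrm{pa}(v)$ with union $\mathrm{pa}(v)$. For $F\in\mathcal F_v$, the* **table** *$f=(v,F)$ has* **head** *$v$,* **tails** *$F$ and* **scope** *$\{v\}\cup F$. All entries $W_f(x_v,x_F)$ are independent copies of a positive random variable $W$ with mean one, all moments finite, and a bounded density. The mechanisms are*

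$$p(x_v\mid x_{\mathrm{pa}(v)})=\frac{\prod_{F\in\mathcal F_v}W_{v,F}(x_v,x_F)}{k_vZ_v(x)},\qquad Z_v(x)=\frac1{k_v}\sum_y\prod_{F\in\mathcal F_v}W_{v,F}(y,x_F).$$

A table with no tail is a *bias*, one with a single tail is a *main effect*, and any other is an *interaction*. Two cases are of special interest.

* **Uniform networks.** Take $\mathcal F_v=\{\mathrm{pa}(v)\}$ and $W$ exponential. Each conditional distribution is then uniform on the simplex. This is the measure in Meek's theorem.
* **Logistic networks.** Take $k_v=k$ for all $v$ and $\log W\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma>0$. Include all biases and main effects, and any set of interactions. Each mechanism is then a multinomial logistic regression on categorical causes, with independent Gaussian coefficients.

Section 2 finds the order of every conditional dependence in every random network. Sections 3 and 4 prove the following thresholds for logistic networks, each up to an arbitrarily small change in the exponent.

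| Target | Sample size |
|---|---|
| Skeleton | $k$ |
| Orientations, when every pair of parents interacts | $k^{3/2}$ |
| Orientations, without interactions | $k^{5/3}$ |

Throughout, $G$, the collections $\mathcal F_v$ and the law of $W$ are fixed, and $k\to\infty$. We abbreviate "with probability tending to one" to w.h.p. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\eta>0$, w.h.p. $|X|\le k^\eta Y$ simultaneously for all states on which $X$ depends. For example, $W_f\prec1$. We put $w_f=W_f-1$ and $s^2=\operatorname{Var}W$.

## 2 HOW DEPENDENCE DECAYS

In a chain $a\to b\to c$, the influence of $a$ on $c$ is an average over the states of $b$. If the two mechanisms are unrelated, the terms have unrelated signs, and the average has order $k_b^{-1/2}$. This much is familiar from the spectra of random Markov matrices (Bordenave et al. 2012). We seek a rule for arbitrary graphs and conditioning sets.

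In this section $k_v=\lceil k^{\alpha_v}\rceil$ for fixed $\alpha_v>0$. Put $\alpha_0=\min_v\alpha_v$ and $\alpha(T)=\sum_{v\in T}\alpha_v$. Fix distinct $a,b$ and $S\subseteq V\setminus\{a,b\}$, and let $O=S\cup\{a,b\}$ and $U=V\setminus O$. A table is *inner* if its scope lies in $O$.

**Definition 2 (Carrier).** *Let $T\subseteq V$. Working in reverse topological order, call a table* **live** *if its scope lies in $O\cup T$ and its head is either in $O$ or a tail of a live table. Two variables are* **linked** *if*

*i. they lie in the scope of one live table; or*

*ii. they are tails of live tables with the same head, and that head is in $T$.*

*$T$ is a* **carrier** *if a chain of links avoiding $S$ joins $a$ to $b$. Let $\kappa(a,b\mid S)$ be the minimum of $\alpha(T)$ over all carriers.*

A superset of a carrier is a carrier. For $T=V$, the links form the moral graph of the ancestors of $O$. By the moralization criterion (Lauritzen et al. 1990), a carrier therefore exists exactly when $a$ and $b$ are d-connected given $S$. Also, $\kappa=0$ exactly when an inner table contains both $a$ and $b$.

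**Theorem 1 (Quantitative d-separation).** *In a random network, let $a$ and $b$ be d-connected given $S$. Their conditional mutual information satisfies*

$$\frac{\log I(X_a;X_b\mid X_S)}{\log k}\longrightarrow-\kappa(a,b\mid S)\quad\text{in probability}.$$

*If $\kappa(a,b\mid S)=0$, the information exceeds a positive constant w.h.p.*

Up to a factor $k^{o(1)}$, the strength of a dependence is the reciprocal of the number of joint states of its cheapest carrier. Minimum cuts play a comparable role for entropies in random tensor networks (Hayden et al. 2016).

Each conditional independence is a system of polynomial equations in the entries, so it has probability zero or one. The theorem thus implies that a random network is almost surely faithful for all large $k$. The two halves of Faithfulness nevertheless hold with very different margins.

**Corollary 1.** *Suppose $k_v=k$ for all $v$, and all main effects are present.*

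*(a) W.h.p., all dependences required by Adjacency-Faithfulness exceed a positive constant.*

*(b) If a shortest collider-free path between $a$ and $b$ has $L$ interior vertices, then $I(X_a;X_b)=k^{-L+o(1)}$ in probability.*

*(c) If there are no interactions, every dependence required by Orientation-Faithfulness is $k^{-1+o(1)}$ in probability.*

*Proof.* For (a), the main effect of the edge is inner. For (b), when $S=\emptyset$ a set $T$ is a carrier exactly when $a$ and $b$ are d-connected in the subgraph induced on $T\cup\{a,b\}$. For (c), the middle vertex of the triple is a carrier and the empty set is not. □

Main effects matter in (a). In a uniform network an edge can also become weak, because summing out the other parents of its head averages its table.

We prove Theorem 1 by expanding around the case of infinitely many states, in the manner of von Mises (1947). The construction and Lemmas 1 and 3 apply to any nonempty $O\subseteq V$. With $\zeta_v=Z_v-1$, write

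$$p(x_O)=R(x_O)\,\frac{\prod_{f\text{ inner}}W_f(x)}{\prod_{v\in O}k_v},\qquad R=\operatorname*{avg}_{x_U}\prod_{f\text{ not inner}}W_f(x)\prod_{v\in V}\frac1{1+\zeta_v(x)}.\tag{1}$$

Give each $u\in U$ an extra state $\circ$, and extend the tables by new independent entries. The average defining $Z_v$ still runs over the original states of $v$, but its parents may now equal $\circ$. Let $E_\circ$ be expectation over the new entries only. For indeterminates $t=(t_v)_{v\in V}$, set $\pi_u(\circ)=1-t_u$, and $\pi_u(y)=t_u/k_u$ for every original state $y$. Define the formal power series

$$R(t)=\sum_{x_U}\prod_{u\in U}\pi_u(x_u)\;E_\circ\Big[\prod_{f\text{ not inner}}W_f(x)\prod_{v\in V}\frac1{1+t_v\zeta_v(x)}\Big].\tag{2}$$

Its constant term is $1$. Write $R(t)=\sum_m r_mt^m$ and $\log R(t)=\sum_m\ell_mt^m$, where $m\in\mathbb N^V$. We write $\ell_T$ when $m$ is the indicator of $T$.

**Lemma 1.** *Both $r_m$ and $\ell_m$ are $O_\prec(k^{-\alpha\cdot m/2})$. For every fixed $N$,*

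$$R=\sum_{|m|\le N}r_m+O_\prec(k^{-(N+1)\alpha_0/2}),\qquad \log R=\sum_{|m|\le N}\ell_m+O_\prec(k^{-(N+1)\alpha_0/2}).$$

*Proof.* Let $D_u$ take the value at $x_u$ minus the value at $\circ$. Then $r_m$ is a finite sum of terms

$$\operatorname*{avg}_{x_J}\Big(\prod_{u\in J}D_u\Big)E_\circ\Big[\prod_{f\text{ not inner}}W_f\prod_v(-\zeta_v)^{j_v}\Big],\tag{3}$$

where $J\subseteq U$, $m=1_J+j$, and the variables of $U\setminus J$ equal $\circ$. Write each factor $\zeta_v$ as the average of $\prod_FW_{v,F}(y,x_F)-1$ over an index $y$ of its own. Counting also the indices $x_J$, the term (3) is an average over $m_v$ indices of type $v$, for each $v$. The moments of its summands are bounded independently of $k$.

Expand the $2q$-th moment of (3). Call an index of type $v$ *isolated* if its value differs from those of all other indices of that type, and also from $x_v$ when $v\in O$. A summand with an isolated index has expectation zero. To see this, integrate first over the entries whose $v$-argument is that value. If the index came from $\zeta_v$, these entries occur only in one factor, which has mean zero. If it is $x_u$ with $u\in J$, the integration turns the value at $x_u$ into the value at $\circ$, so $D_u$ gives zero.

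The fraction of assignments with no isolated index is $O(\prod_vk_v^{-qm_v})$. Markov's inequality with large $q$, and a union bound over $x_O$, show that (3) is $O_\prec(k^{-\alpha\cdot m/2})$. The bound for $\ell_m$ follows, since $\ell_m$ is a fixed combination of products $r_{m_1}\cdots r_{m_i}$ with $m_1+\dots+m_i=m$.

The same moment count gives $\zeta_v\prec k^{-\alpha_v/2}$. Truncating each geometric series in (1) after degree $N$ therefore costs $O_\prec(k^{-(N+1)\alpha_0/2})$. What remains is the sum of the terms (3) with all $j_v\le N$, and those with $|m|>N$ can be absorbed into the error. Taylor's formula for the logarithm gives the second expansion. □

For fixed $x_S$, put

$$\Delta g=g(x_a,x_b)-g(x_a',x_b)-g(x_a,x_b')+g(x_a',x_b').$$

**Lemma 2.** *If the support of $m$ is not a carrier, then $\Delta\ell_m=0$.*

*Proof.* Let $T$ be the support, and set $t_v=0$ for $v\notin T$. The variables of $U\setminus T$ now equal $\circ$, so $E_\circ$ integrates out every table whose scope is not in $O\cup T$. Call the other tables *surviving*.

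Tables with different heads are independent. Hence the summand of (2) is a product with one factor for each head $v$, of the following kinds.

* For $v\in U\setminus T$, the factor is $1$.
* For $v\in O\setminus T$, there is no normalizer, so the factor splits into one factor for each surviving table.
* For $v\in T$, the factor depends only on $x_v$ and the tails of the surviving tables of $v$.

If $v\in T\cap U$, its factor, including $\pi_v$, sums to one over $x_v$. Indeed, once the entries with head state $\circ$ are integrated out, the numerators sum to $1-t_v+t_vZ_v=1+t_v\zeta_v$.

In reverse topological order, we may thus sum out every variable of $T\cap U$ that is not a tail of a live table. Only live tables remain, and each remaining factor depends on a set of mutually linked variables. Since $T$ is not a carrier, $R(t)$ is the product of a series free of $x_a$ and a series free of $x_b$. Hence $\Delta\log R(t)=0$. □

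The coefficients $\ell_T$ can be written down. The *free nodes* are the variables of $U$ and a copy $v^*$ of each $v\in O$. A *piece* is either a table that is not inner, or a table whose head $v\in O$ has been renamed $v^*$. A *diagram* is a set $\Gamma$ of pieces such that every variable of $U$ occurring in it occurs at least once as a tail. A nonempty diagram is *connected* if its pieces are connected through shared free nodes.

Let $T(\Gamma)$ be the set of variables whose free nodes occur in $\Gamma$, and put

$$\langle\Gamma\rangle=(-1)^{|T(\Gamma)\cap O|}\prod_{v\in T(\Gamma)}k_v^{-1}\;\sum\;\prod_{f\in\Gamma}w_f .$$

The sum runs over the original states of these free nodes, subject to $v^*\ne x_v$. Unstarred variables of $O$ are held at $x_O$.

**Lemma 3.** *For nonempty $T$,*

$$\ell_T=\sum_{\Gamma\text{ connected},\;T(\Gamma)=T}\langle\Gamma\rangle+O_\prec(k^{-(\alpha(T)+\alpha_0)/2}).$$

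*Proof.* For $v\in O$, delete the term $y=x_v$ from the average $\zeta_v$. In the proof of Lemma 1, an index pinned to $x_v$ contributes $k_v^{-1}$ in place of $k_v^{-1/2}$. The deletion therefore changes $\ell_T$ by at most the stated error.

Now work modulo all $t_v^2$. No entry occurs twice in a monomial of (2), so $E_\circ$ simply sets $w_f=0$ whenever an argument is $\circ$. For $v\in O$, expand each $W_f=1+w_f$ and the factor $1-t_v\zeta_v$. The latter yields either $1$, or $-t_v$ times an average over $v^*$ of a nonempty product of starred pieces.

Next sum out $U$ in reverse topological order. Summing out $u$ turns a term $g$ into

$$(1-t_uZ_u)\,g(\circ)+t_u\operatorname*{avg}_y\;g(y)\prod_F\big(1+w_{u,F}(y,x_F)\big).$$

If $u$ does not occur in $g$, this equals $g$. Otherwise $u$ occurs as a tail, so $g(\circ)=0$ and only the second term remains. Hence $R(t)\equiv\sum_\Gamma t^{T(\Gamma)}\langle\Gamma\rangle$, summed over all diagrams.

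Each term is the product of the terms of its connected components. A product of terms that share a free node vanishes modulo the squares. So $R(t)$ is the exponential of the sum over connected diagrams. □

We also need to know that the leading term is seldom much smaller than its $L^2$ norm.

**Lemma 4.** *Divide finitely many independent copies of $W-1$ into $B$ blocks. Let $g\ne0$ be a polynomial of degree at most one in each block. Then $\Pr(|g|\le\delta\|g\|_2)\le\epsilon_B(\delta)$, where $\epsilon_B$ depends only on $B$ and the law of $W$, and tends to zero with $\delta$.*

*Proof.* We use induction, the case $B=0$ being trivial. Write $g=g_0+\sum_iw_ig_i$, where the $w_i$ form the last block. Put $q^2=g_0^2+s^2\sum_ig_i^2$, so that $Eq^2=\|g\|_2^2$.

By Markov's inequality, with probability at least $1-2\epsilon_{B-1}(\sqrt\delta)$, the indices $i\geq 0$ with $|g_i|>\sqrt\delta\|g_i\|_2$ account for at least half of $Eq^2$. Then $q\ge\sqrt{\delta/2}\,\|g\|_2$. It remains to bound $\Pr(|g|\le\delta'q)$ given the other blocks, where $\delta'=\sqrt{2\delta}$.

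If independent variables have densities at most $M$, a linear combination whose coefficient vector has unit length has density at most $\sqrt2M$ (Rudelson and Vershynin 2015). When $s^2\sum_{i\ge1}g_i^2\ge\delta'q^2$, this gives the bound $O(\sqrt{\delta'})$. Otherwise $|g_0|\ge q/2$ for small $\delta'$, and Chebyshev's inequality gives $O(\delta')$. □

*Proof of Theorem 1.* Let

$$\rho=\log\frac{p(x_a,x_b\mid x_S)}{p(x_a\mid x_S)\,p(x_b\mid x_S)}.$$

Then $\Delta\rho=\Delta\log p$, and

$$e^{-\rho}=\sum_{x_a',x_b'}p(x_a',x_b'\mid x_S)\,e^{-\Delta\log p},\qquad I=\sum_{x_O}p(x_O)\,(\rho-1+e^{-\rho}).$$

The last parenthesis is at least $\min(\rho^2,1)/3$, and is at most $\rho^2$ when $|\rho|\le1$. This has two consequences.

1. If $\max|\Delta\log p|\le\delta\le1$, then $I\le\delta^2$.
2. Call a tuple $(x_a,x_a',x_b,x_b',x_S)$ *good* if $|\Delta\log p|\ge\delta$ and each of its four cells has probability at least $\epsilon/\prod_{v\in O}k_v$. If half of the tuples are good, then at least an eighth of all cells have that much probability and $|\rho|\ge\delta/4$. So $I\ge\epsilon\delta^2/384$, provided $\delta\le1$.

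Suppose $\kappa=0$. By Lemma 1, $R\to1$ uniformly in probability. When $x_a\neq x_a'$ and $x_b\neq x_b'$, the quantity $\Delta\log\prod_{f\text{ inner}}W_f$ has a fixed atomless law. For small constants $\delta$ and $\epsilon$, with probability at least $3/4$ its absolute value exceeds $2\delta$ and all four products exceed $2\epsilon$. Two random tuples share an entry with probability $o(1)$. By Chebyshev's inequality, half of the tuples are good w.h.p. Since also $I\le\log k_a$, this case is proved.

Suppose $\kappa>0$. No inner table contains both $a$ and $b$, so $\Delta\log p=\Delta\log R$. Choose $N$ with $(N+1)\alpha_0>\kappa$. Lemmas 1–3 give $\Delta\log p\prec k^{-\kappa/2}$ and, for some $c>0$,

$$\Delta\log p=\Lambda+O_\prec(k^{-\kappa/2-c}),\qquad \Lambda=\sum_\Gamma\Delta\langle\Gamma\rangle,$$

where $\Gamma$ ranges over the connected diagrams for which $T(\Gamma)$ is a cheapest carrier. The first estimate gives $I\prec k^{-\kappa}$.

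For the lower bound, let $T$ be a cheapest carrier. It contains neither $a$ nor $b$, because a link of type ii with head $a$ or $b$ can be bypassed by a link of type i. Take all live tables that are not inner, together with the starred versions of the live tables with head in $T\cap O$. These pieces form a diagram. A chain of links from $a$ to $b$ shows that one component $\Gamma$ contains both variables. The tables of $\Gamma$ are still live for $T(\Gamma)$, and the chain is still a chain of links. Thus $T(\Gamma)\subseteq T$ is a carrier, and $T(\Gamma)=T$.

Fix a tuple with $x_a\ne x_a'$ and $x_b\ne x_b'$. Only diagrams containing both $a$ and $b$ contribute to $\Lambda$. Each of their monomials determines the diagram, the states of its free nodes, and the cell it came from. So no monomials cancel, and distinct monomials are orthogonal. The diagram just constructed supplies on the order of $k^\kappa$ monomials, with coefficients of order $k^{-\kappa}$. Hence $\|\Lambda\|_2\ge c'k^{-\kappa/2}$ for a constant $c'>0$.

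Lemma 4 applies, with one block for each piece. For every $\eta>0$, the tuple is therefore good w.h.p. with $\delta=k^{-\kappa/2-\eta}$ and $\epsilon=k^{-\eta}$. By symmetry and Markov's inequality, half of all tuples are good w.h.p. Thus $I\ge k^{-\kappa-3\eta}/384$ w.h.p. □

## 3 HOW ORIENTATIONS DISAPPEAR

Weak dependences make orientation hard for algorithms that look for them. They do not rule out other methods. A Bayesian who knows how the tables were drawn can use the whole sample, and can even hope to separate Markov equivalent DAGs. We now show that, over a polynomially wide range of sample sizes, this does not help.

From here on the networks are logistic. The *law of a sample* is obtained by drawing the tables once and then drawing $n$ independent observations. We write $h_v$ for the bias table of $v$, and $\bar h_v$ for the average of its entries.

**Theorem 2 (Indistinguishability).** *Fix $0<\gamma<5/3$. Suppose two logistic networks on $V$ have the same $\sigma$ and the same scopes of size at most $2\gamma$. If $n\le k^\gamma$, the total variation distance between the laws of their samples tends to zero. In particular, this holds*

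*(a) for any two DAGs, if $\gamma<1$;*

*(b) for any two DAGs with the same skeleton, if $\gamma<3/2$;*

*(c) for any two DAGs with the same skeleton, if $\gamma<5/3$ and there are no interactions.*

Given the scopes, directions enter the joint distribution only through the normalizers $Z_v$. We remove these one at a time. Each removal uses a truncated version of the second moment method for mixtures (Ingster and Suslina 2003).

*Proof.* Put $K=\exp((\log k)^{2/3})$. Below, $C$ denotes constants, so that $K^C=k^{o(1)}$. To *cap* an entry is to replace any value above $K$ by $E[W\mid W>K]$. Capped entries have mean one and are at most $2K$ for large $k$. W.h.p., capping changes no entry.

**Step 1: Poisson samples.** Take one of the networks, and order its variables topologically as $v_1,\dots,v_d$. For $0\le j\le d$, let $\Pi_j$ be the law, averaged over the tables, of a Poisson process on the set of joint states with intensity

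$$\lambda_j(x)=2k^{\gamma-d}\prod_fW_f(x)\prod_{i>j}\frac{\bar h_{v_i}}{Z_{v_i}(x)}.$$

The intensity $\lambda_0$ is proportional to $p$, with total mass $(2+o(1))k^\gamma$ in probability. W.h.p. the process has at least $n$ points, and $n$ of them chosen at random form a sample from $p$. So it is enough to show that the two networks have asymptotically equal $\Pi_0$. Steps 2–5 show that $\Pi_{j-1}$ and $\Pi_j$ are asymptotically equal, and Step 6 treats $\Pi_d$.

**Step 2: Linearization.** Put $v=v_j$ and cap the entries of its tables. Expanding the product in $Z_v$ gives

$$Z_v=\bar h_v+\sum_{u\in\mathrm{pa}(v)}A_u(x_u)+B(x),\qquad B=\sum_{\mathcal E}B_{\mathcal E},$$

where

$$A_u(z)=\frac1k\sum_yh_v(y)\,w_{v,\{u\}}(y,z),\qquad B_{\mathcal E}(x)=\frac1k\sum_yh_v(y)\prod_{F\in\mathcal E}w_{v,F}(y,x_F).$$

Here $\mathcal E$ ranges over the subsets of $\mathcal F_v\setminus\{\emptyset\}$ whose union contains at least two parents. By Hoeffding's inequality, $A_u$, $B_{\mathcal E}$ and $\bar h_v-1$ are all $O_\prec(k^{-1/2})$. Therefore

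$$\bar h_v/Z_v=e^{-\sum_uA_u}\,(1-B)\,\big(1+O_\prec(k^{-1})\big).$$

The squared Hellinger distance between Poisson processes with intensities $\lambda,\lambda'$ is at most $\sum_x(\sqrt\lambda-\sqrt{\lambda'})^2$. Dropping the last factor thus costs $O_\prec(k^{\gamma-2})$, which is negligible.

The remaining intensity is $\tilde\lambda_j(1-B)$, where $\tilde\lambda_j$ is $\lambda_j$ with each parental bias $h_u$ replaced by $\tilde h_u=h_ue^{-A_u}$. This uses the topological order: no normalizer left in $\lambda_j$ involves these biases or the tables of $v$.

**Step 3: Exposure.** Choose $\max(\gamma,1)<\gamma'<5/3$ and put $N=k^{\gamma'}$. Draw a Poisson number, of mean $N$, of uniform *proposals* $x^1,x^2,\dots$. Give proposal $i$ a bit $\beta_i$ with mean $(1-B(x^i))/2$. If $\beta_i=1$, retain the proposal with probability $2k^d\tilde\lambda_j(x^i)/N$. These probabilities lie in $[0,1]$ w.h.p., and we clip them otherwise. The retained points have the required intensity. W.h.p. there are at most $2N$ proposals, and each state of each variable occurs in at most $D=2N/k$ of them.

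Call a non-bias entry $W_{v,F}(y,z)$ *exposed* if some proposal has $x_v=y$ and $x_F=z$. Let $\mathcal C$ consist of the proposals and all entries, except the parental biases and the unexposed non-bias entries of $v$. The output is a randomized function of $(\mathcal C,\tilde h,\beta)$.

Let $Q$ be the law under which the entries of $\tilde h$ are independent copies of $W$ and the $\beta_i$ are independent fair bits. If $(\tilde h,\beta)$ had law $Q$ given $\mathcal C$, the output would have law $\Pi_j$, up to $o(1)$. So it suffices to show that the conditional law of $(\tilde h,\beta)$ approaches $Q$ in total variation, in probability.

Collect all numbers $A_u(z)/\sigma$ and $B(x^i)$ in a vector $\theta$. Given $\mathcal C$ and the unexposed entries, $(\tilde h,\beta)$ has a law $Q_\theta$ under which the logarithms of the $\tilde h_u(z)$ are shifted Gaussians and the bits are biased, all independently. For $\theta,\theta'$ whose $B$-coordinates lie in $[-1,1]$,

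$$\int\frac{dQ_\theta}{dQ}\frac{dQ_{\theta'}}{dQ}\,dQ=\exp\Big(\sum_{u,z}\frac{A_u(z)A'_u(z)}{\sigma^2}\Big)\prod_i\big(1+B(x^i)B'(x^i)\big)\le e^{\langle\theta,\theta'\rangle}.\tag{4}$$

**Step 4: Two moments.** Let $\mu$ and $\Sigma$ be the mean and covariance of $\theta$ given $\mathcal C$. We claim that $\|\mu\|$ and the Frobenius norm $\|\Sigma\|_F$ tend to zero in probability. The $A$-coordinates and each $B_{\mathcal E}$ may be treated separately. Indeed, in the positive semidefinite order, the covariance of a sum of $r$ vectors is at most $r$ times the sum of their covariances.

The $A$-coordinates have a diagonal covariance matrix with entries at most $K^C/k$. Its squared Frobenius norm is at most $K^C/k$. Their conditional means involve only the $O(N)$ exposed entries, so the expected squared norm of the mean is at most $K^CN/k^2$.

The conditional mean of $B_{\mathcal E}(x^i)$ keeps only those $y$ for which all entries $w_{v,F}(y,x^i_F)$, $F\in\mathcal E$, are exposed. For $y\ne x^i_v$, this requires one of two events:

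* one other proposal has prescribed values at $v$ and at two parents; or
* two other proposals each have prescribed values at $v$ and at one parent.

These have probabilities $O(N/k^3)$ and $O(N^2/k^4)$. Given the proposals, the terms for different $y$ are independent and centered. Summing over $i$, the expected squared norm of the mean is at most

$$K^C\,\frac N{k^2}\Big(1+\frac N{k^2}+\frac{N^2}{k^3}\Big)\longrightarrow0.\tag{5}$$

The term $N^3/k^5$ in (5) is the source of the exponent $5/3$.

The conditional covariance of $B_{\mathcal E}(x^i)$ and $B_{\mathcal E}(x^{i'})$ is a sum over $y$ of terms of size at most $K^C/k^2$. There are three cases.

* The proposals agree on all of $\bigcup\mathcal E$. The expected number of such pairs, including $i=i'$, is $O(N)$. The covariance has size at most $K^C/k$.
* They agree on no variable of $\bigcup\mathcal E$. They then share no unexposed entry, and the covariance is zero.
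* They agree on some variable but differ on some $F\in\mathcal E$. There are $O(ND)$ such pairs. The term for $y$ vanishes unless $w_{v,F}(y,x^i_F)$ is exposed, which holds for at most $D$ values of $y$. The covariance has size at most $K^CD/k^2$.

The squared Frobenius norm is therefore $O_\prec(N/k^2+N^4/k^7)$, which tends to zero. This proves the claim.

**Step 5: The mixture.** Fix $\delta>0$, and let $\mathcal G$ be the set of $\theta$ satisfying

$$\|\theta\|_\infty\le k^{-9/20},\qquad|\langle\mu,\theta\rangle|+\theta^\top\Sigma\theta\le\delta.$$

We have $E[\langle\mu,\theta\rangle^2+\theta^\top\Sigma\theta\mid\mathcal C]=\|\mu\mu^\top+\Sigma\|_F^2$. Steps 2 and 4 thus give $\Pr(\mathcal G\mid\mathcal C)\to1$ in probability.

Condition on $\mathcal C$ and fix $\theta'\in\mathcal G$. Then $\langle\theta-\mu,\theta'\rangle=\sum_y\xi_y$, where $\xi_y$ is centered and depends only on the unexposed entries with head state $y$. The $\xi_y$ are independent.

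Changing $w_{v,F}(y,z)$ alters one coordinate of $\theta$ for each proposal with $x_F=z$, and one more if $|F|=1$. Each coordinate changes by at most $K^C/k$. So the squares of the resulting changes in $\xi_y$ sum to at most

$$K^Ck^{-2}k^{-9/10}(ND+k)\le k^{-1/2}$$

for large $k$. The bounded differences inequality (McDiarmid 1989) gives $Ee^{t\xi_y}\le\exp(t^2k^{-1/2}/8)$. Taking $t=k^{1/4}$ shows that $E[e^{\xi_y};\xi_y>1]\le Ce^{-k^{1/4}}$. Since $e^\xi\le1+\xi+\xi^2$ for $\xi\le1$,

$$Ee^{\langle\theta,\theta'\rangle}\le\exp\big(\langle\mu,\theta'\rangle+\theta'^\top\Sigma\theta'+Cke^{-k^{1/4}}\big)\le e^{\delta+o(1)}.$$

By (4), the mixture of the $Q_\theta$ conditioned on $\mathcal G$ has $\chi^2$-divergence from $Q$ at most $\Pr(\mathcal G\mid\mathcal C)^{-2}e^{\delta+o(1)}-1$. The conditioning changes the mixture by $o(1)$ in total variation, and $\delta$ is arbitrary. Hence $\Pi_{j-1}$ and $\Pi_j$ are asymptotically equal.

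**Step 6: Large scopes.** The intensity $\lambda_d$ has no normalizers. Cap all entries, and choose $\gamma''>\gamma$ with $2\gamma''<\lfloor2\gamma\rfloor+1$. Generate $\Pi_d$ from a Poisson number, of mean $k^{\gamma''}$, of uniform proposals, retaining $x$ with probability $2k^{\gamma-\gamma''}\prod_fW_f(x)$. This is at most one for large $k$.

W.h.p., no two proposals use the same entry of a table whose scope has more than $2\gamma$ variables. Averaging over such a table then replaces it by $1$. Up to $o(1)$, the law $\Pi_d$ therefore depends only on $\sigma$ and the scopes of size at most $2\gamma$. These agree in the two networks. □

The theorem determines how PC and CPC treat triples. PC makes an unshielded triple a collider when the first separating set it finds omits the middle vertex. CPC marks the triple as unfaithful when it finds separating sets both with and without that vertex.

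**Corollary 2.** *Consider a logistic network with $n\le k^\gamma$, where either $\gamma<3/2$, or $\gamma<5/3$ and there are no interactions. Run PC and CPC with any tests whose probability of false rejection tends to zero uniformly over their null hypotheses. W.h.p., every unshielded triple of $G$ whose two edges survive the adjacency search is made a collider by PC and is marked unfaithful by CPC.*

*Proof.* Let $\langle a,b,c\rangle$ be an unshielded triple of $G$. Orient the skeleton by an order that starts with $a,c$. In the resulting network without interactions, $a$ and $c$ are exactly independent, so the test of this hypothesis accepts w.h.p. By Theorem 2 it also accepts w.h.p. under $G$. An order that starts with $b,a,c$ gives the same conclusion for independence given $b$. Thus PC records the empty separating set, and CPC finds both $\emptyset$ and $\{b\}$. □

No information is lost by this abstention. In the same range, the exact Bayes factor between any two acyclic orientations of the skeleton tends to one in probability, by Theorem 2. A score-based search is subject to the same limit.

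## 4 THE COLLISION ALGORITHM

We now show that the three exponents in Theorem 2 cannot be raised. Adjacencies can be found by counting pairs of observations that coincide, as in distribution testing (Goldreich and Ron 2000). For orientations we use a centered count of triangles, in the spirit of Bubeck et al. (2016). It asks whether the faint dependence between $a$ and $c$ points in the direction predicted by composing the two edges at $b$.

For variables $u,v$, let $M_{uv}$ be the $k\times k$ matrix with entries $k\,[p(x_u,x_v)-p(x_u)p(x_v)]$. Let $e_x$ denote a standard basis vector. From two observations $X,X'$, the matrix

$$\tfrac k2\,(e_{X_u}-e_{X'_u})(e_{X_v}-e_{X'_v})^\top\tag{6}$$

is an unbiased estimate of $M_{uv}$.

**Collision Algorithm**

S1 For each nonempty $O\subseteq V$ with $|O|\le3$, let $\hat c_O$ be $k^{|O|}$ times the fraction of pairs of observations that agree on $O$. Fix a variable $v_0$, and let $\hat N_O$ be the integer nearest to $\log\hat c_O/\log\hat c_{\{v_0\}}$ (or zero, if this is undefined).

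S2 Make $a$ and $b$ adjacent iff $\hat N_{\{a,b\}}=3$.

S3 Split the sample into three groups of $\lfloor n/6\rfloor$ disjoint pairs. For each unshielded triple $\langle a,b,c\rangle$, form $\hat M_{ab}$, $\hat M_{bc}$ and $\hat M_{ca}$ by averaging (6) over the three groups respectively. Make the triple a collider iff
$$k\operatorname{tr}(\hat M_{ab}\hat M_{bc}\hat M_{ca})<1/\log k.$$

S4 Apply the orientation rules of Meek (1995b).

The algorithm does not need to know $\sigma$ or the interactions. If every pair of parents of each variable is known to have its own interaction table, S3 can be replaced by a simpler step.

S3′ Make an unshielded triple $\langle a,b,c\rangle$ a collider iff $\hat N_{\{a,b,c\}}=6$.

**Theorem 3 (Correctness of the Collision Algorithm).** *Consider a logistic network with $n\ge k^\gamma$. The following hold w.h.p.*

*(a) If $\gamma>1$, S2 returns the skeleton of $G$.*

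*(b) If $\gamma>3/2$ and each $\mathcal F_v$ contains all pairs of parents of $v$, the algorithm with S3′ returns the pattern of $G$.*

*(c) If $\gamma>5/3$, the algorithm with S3 returns the pattern of $G$, whatever the interactions.*

*Proof.* Let $N_O$ be the number of tables with scope in $O$. By (1) and Lemma 1,

$$k^{|O|}\sum_{x_O}p(x_O)^2=(1+o(1))\operatorname*{avg}_{x_O}\prod_{f\text{ inner}}W_f^2\longrightarrow e^{\sigma^2N_O}$$

in probability. The limit follows from Chebyshev's inequality, since two random cells share an entry with probability $O(1/k)$.

Given the tables, $\hat c_O$ is unbiased for the left side, and its variance is at most

$$Ck^{2|O|}\Big(\frac{\sum p(x_O)^3}{n}+\frac{\sum p(x_O)^2}{n^2}\Big)\prec\frac1n+\frac{k^{|O|}}{n^2}.$$

So $\hat N_O=N_O$ w.h.p. when $\gamma>|O|/2$. A pair contains two biases, and a third table exactly when it is adjacent. An unshielded triple contains five tables, and a sixth exactly when its endpoints have an interaction table at the middle vertex. Meek's rules recover the pattern from the skeleton and the unshielded colliders. This proves (a) and (b).

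For (c), fix an unshielded triple and put $\tau=\operatorname{tr}(M_{ab}M_{bc}M_{ca})$. We first evaluate $\tau$, and then bound the error of its estimate.

Let $H_u$ be the diagonal matrix of the bias $h_u$. For adjacent $u,v$, let $w_{uv}$ be the centered main effect of the edge, with rows indexed by $u$, and put $Y_{uv}=w_{uv}/k$. A $k\times k$ matrix of independent centered entries with bounded fourth moments has expected operator norm $O(\sqrt k)$ (Latała 2005). Hence

$$\|H_u\|_{\rm op}\prec1,\qquad\|Y_{uv}\|_F\prec1,\qquad\|Y_{uv}\|_{\rm op}\prec k^{-1/2}.$$

For adjacent $u,v$, equation (1) and Lemma 1 give

$$M_{uv}=H_uY_{uv}H_v+E_{uv},\qquad\|E_{uv}\|_F\prec k^{-1/2}.\tag{7}$$

For the non-adjacent pair, apply Lemmas 1 and 3 to first order, with $O=\{a,c\}$, $\{a\}$ and $\{c\}$. At this order $r_m=\ell_m$. In $p(x_a,x_c)-p(x_a)p(x_c)$, all diagrams cancel except those with a single free node $u$ that contain both $a$ and $c$. Such a $u$ is a common neighbor. It must be a tail in the diagram, so it is a non-collider between $a$ and $c$, and no table has scope $\{a,u,c\}$. The diagram consists of the two main effects, with or without the bias of $u$. Summing over the non-collider common neighbors,

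$$M_{ca}=\sum_uH_cY_{cu}H_uY_{ua}H_a+E_{ca},\qquad\|E_{ca}\|_F\prec k^{-1}.\tag{8}$$

All three matrices $M$ thus have operator norm $O_\prec(k^{-1/2})$ and Frobenius norm $O_\prec(1)$, and $\|M_{ca}\|_F\prec k^{-1/2}$. By the inequality $|\operatorname{tr}(ABC)|\le\|A\|_F\|B\|_{\rm op}\|C\|_F$, each error term in (7) and (8) contributes $O_\prec(k^{-3/2})$ to $\tau$. Up to this error,

$$\tau=\frac1{k^4}\sum_u\sum_{x,y,z,y'}h_a(x)^2h_b(y)^2h_c(z)^2h_u(y')\;w_{ab}(x,y)\,w_{bc}(y,z)\,w_{cu}(z,y')\,w_{ua}(y',x).$$

Terms with $u=b$ and $y'=y$ are present exactly when $b$ is a non-collider. By Chebyshev's inequality they then sum to $(c_0+o(1))/k$, where $c_0=(EW^2)^2\,EW^3\,s^4>0$. Given the biases, every other term is centered and is correlated with at most one term besides itself. These other terms contribute $O_\prec(k^{-2})$. Therefore $k\tau\to c_0$ for a non-collider, and $k\tau\prec k^{-1/2}$ for a collider.

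Now condition on the tables. Both $p(x_u,x_v)$ and $p(x_u)p(x_v)$ are $O_\prec(k^{-2})$. By (6), there is a $\nu\prec1/n$ such that $\operatorname{Var}\langle\hat M_{uv},A\rangle\le\nu\|A\|_F^2$ for every matrix $A$. The three estimation errors are independent and centered. Expand the estimated trace in them.

* A term with one error has variance at most $\nu$ times the squared Frobenius norm of a product of two matrices $M$. This is $O_\prec(\nu/k)$.
* A term with two errors has variance at most $\nu^2k$ times the squared Frobenius norm of one matrix $M$. This is $O_\prec(\nu^2k)$.
* The term with three errors has variance at most $\nu^3k^3$.

Hence

$$\operatorname{Var}\big[k\operatorname{tr}(\hat M_{ab}\hat M_{bc}\hat M_{ca})\big]\prec\frac kn+\frac{k^3}{n^2}+\frac{k^5}{n^3}.$$

For $\gamma>5/3$ this is at most a negative power of $k$. So S3 classifies every unshielded triple correctly w.h.p. □

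## 5 CONCLUSION

Drawing mechanisms independently is the usual justification for Faithfulness. When variables have many states, the same premise makes causation nearly intransitive, and Theorem 1 gives the order of every dependence that survives. If every cause has a main effect, the dependences required by Adjacency-Faithfulness stay bounded away from zero, while the marginal dependence across every unshielded non-collider vanishes. This is an argument, for near-violations, of the kind that Ramsey, Spirtes and Zhang anticipated.

For logistic networks without interactions, Theorems 2 and 3 show what the difference costs. Between $k^{1+\varepsilon}$ and $k^{5/3-\varepsilon}$ observations, the data determine the skeleton and asymptotically nothing about its orientation. In this range, the skeleton with every triple left undecided is a complete summary of what can be learned about the graph.

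The results have limits. They are asymptotic in $k$ for a fixed graph, they determine exponents rather than constants, and we have not examined how large $k$ must be in practice. They also rely on independent table entries. Monotone or smooth mechanisms can align with one another and transmit much more dependence. It would be useful to know which notion of effective dimension replaces the number of states for such mechanisms, and to find the sample thresholds when the numbers of states differ or the graph grows.
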